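# Approximate validity of product formulas: a doubly exponential lower bound for non-decomposable Markov nets

Claude

*Autonomous unpublished manuscript*

A probability measure has the conditional independence structure (CI-structure) of a structural imset if and only if it satisfies one product formula. We ask how accurately this formula must hold to guarantee that the measure is close to one with that structure. Fix a non-triangulated undirected graph and a structural imset describing it. For every large $q$ we construct a measure, with at most $q$ values per variable, which satisfies the formula at every configuration with logarithmic error at most $2^{-2^{q^{1/10}}}$. Its distance from all Markov measures is nevertheless bounded below by a positive absolute constant. The doubly exponential form of this bound is optimal. If the CI-statements of the graph are checked separately, singly exponential accuracy suffices.

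AMS classification: 62H22, 62B10, 68T30.

## INTRODUCTION

Studený [14] proved that three descriptions of a CI-structure are equivalent: a list of CI-statements, one linear equation for the multiinformation function, and one product formula for the marginals. His regularity assumption on the imset was later removed [15, Theorem 4.1]. As probabilities are seldom known exactly, one would like a quantitative form of this theorem, saying that a measure which nearly satisfies the formula is near a measure with the given structure. For decomposable models this follows from standard facts. The relative entropy to the model is a sum of conditional mutual informations, and Pinsker's inequality gives a bound independent of the number $q$ of values of the variables.

Other Markov nets behave less simply. Already on the four-cycle a Markov measure need not factorize [12], and the Markov equations have further components [4]. Some exact inferences about CI are known to lack approximate versions [8, 9], and quantum Markov chains are known not to be robust [6]. The general separation bounds of real algebraic geometry [7] apply to CI-structures, but they are doubly exponential in the number of configurations. We know of no published lower bound showing that such accuracy is needed for a fixed graph.

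This article shows that it is needed for every non-triangulated graph, up to the power of $q$ in the second exponent. This holds even if one only wants to bring the distance below a small absolute constant, and even if the formula is checked in relative terms at every configuration. The construction first forces very small probabilities to be positive, by repeated multiplication in the spirit of [11]. Its main step then codes the values so that no small change of the measure can interrupt the multiplication.

## NOTATION AND BASIC ARRANGEMENTS

The terminology is that of [14]. A *measure over* $N$ is a probability measure $P$ on a product $\prod_{i\in N}X_i$ of finite sets, and $P^S$ denotes its marginal for $S\subset N$. It has *at most $q$ values* if $card\,X_i\le q$ for all $i$. We put $\|P-Q\|=\sum_x|P(x)-Q(x)|$.

Imsets are identified with their natural extensions to all subsets of $N$. The imset of a triplet is $i(\langle A,B,C\rangle)=\delta_{ABC}+\delta_C-\delta_{AC}-\delta_{BC}$, and it is *elementary* if $A,B$ are singletons. An imset is *structural* if it is a nonnegative rational combination of elementary imsets. For a structural imset $u$, the model $I_u$ consists of the triplets $\sigma$ such that $k\cdot u-i(\sigma)$ is structural for some $k\in\mathbb N$.

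The multiinformation function $m$ of $P$ satisfies
$$\langle m,u\rangle=\sum_{x,\,P(x)>0}P(x)\sum_{S\subset N}u(S)\ln P^S(x_S).$$
For structural $u$ this number is nonnegative, and it vanishes iff $P$ obeys all triplets of $I_u$ [14, Lemma 3]. For $u=i(\sigma)$ it is the conditional mutual information.

For an undirected graph $G$ over $N$, let $I_G$ be the set of triplets $\langle A,B,C\rangle$ such that $C$ separates $A$ from $B$. A measure is *Markov* if it obeys all of them. It is enough to require this for the *saturated* triplets, those with $ABC=N$, since every separation extends to a saturated one. The graph is *triangulated* if it has no chordless cycle of length at least four [10].

A structural imset $u$ *describes* $G$ if $I_u=I_G$. The sum of $i(\sigma)$ over $\sigma\in I_G$ is an example, because some measure obeys exactly the triplets of $I_G$ [5].

## 1. THE PRODUCT FORMULA WITH A GIVEN ACCURACY

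This section introduces the two quantities to be compared and the notation for the four-cycle.

**Def. 1** (accuracy, distance)
A measure $P$ *satisfies the product formula given by $u$ with accuracy $\varepsilon$* iff for every configuration $x$
$$e^{-\varepsilon}\prod_{S}P^S(x_S)^{u_-(S)}\ \le\ \prod_{S}P^S(x_S)^{u_+(S)}\ \le\ e^{\varepsilon}\prod_{S}P^S(x_S)^{u_-(S)}.\tag{1.1}$$
Here $u_+,u_-$ are the positive and negative parts of $u$, and $0^0=1$. The least value of $\|P-Q\|$ over Markov measures $Q$ on the same space is denoted by $d_G(P)$.

Note that (1.1) implies $\langle m,u\rangle\le\varepsilon$.

**Example 1**
The cycle with nodes $1,2,3,4$ is described by $i(\langle1,3,24\rangle)+i(\langle2,4,13\rangle)$. Its product formula is
$$P^2\cdot P^{13}\cdot P^{24}=P^{123}\cdot P^{134}\cdot P^{124}\cdot P^{234},$$
where $P^2$ means the square of $P$.

Sections 2 and 3 deal with this cycle only. Coordinates are counted modulo 4, and configurations are also called *points*.

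**Def. 2** (diagonal, slice, exact function)
The two *diagonals* of a point $x$ are $x_{13}$ and $x_{24}$. The points with a given diagonal form a *slice*. A function restricted to a slice is viewed as a matrix indexed by the other two coordinates. A nonnegative function is *exact* iff it has rank at most one on every slice.

Thus the Markov measures are the exact functions with sum one. For $P(x)>0$ put
$$f_1(x)=\ln\frac{P(x)P^{24}(x_{24})}{P^{124}(x_{124})P^{234}(x_{234})},\qquad f_2(x)=\ln\frac{P(x)P^{13}(x_{13})}{P^{123}(x_{123})P^{134}(x_{134})}.$$
Each fraction equals (entry × total)/(row sum × column sum) in one of the two slices through $x$.

## 2. A WEIGHTED SCHEME

This section constructs a weight function which is exact except on two slices, where the discrepancy is extremely small. It is then shown that no exact function resembles it at certain specified points.

A *scheme* is a finite set of points, built step by step. A value is *new* if it has not occurred before. A diagonal of a point is *free* if no other point of the scheme has it.

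**Def. 3** (square, link, tree)

a) A *square* is a set of four points forming a $2\times2$ submatrix of a slice.

b) A *link* is a set of $k\ge2$ points which differ only in one coordinate $i$. With each link we choose one new value for coordinate $i+2$. Substituting it into a point $p$ of the link gives a further point $p^\circ$, called an *anchor*. The link and its anchors form a $k\times2$ submatrix of a slice.

c) Let $p_1,\dots,p_k$ be distinct points of a scheme, each with a chosen free diagonal. A *tree* joining them is added as follows. Take a link $o_1,\dots,o_k$, the *hub*, whose values are new and whose points differ only in coordinate 1. Lead a path from $o_j$ to $p_j$ by changing one coordinate at a time:

- First replace the coordinates $2,1,4,3$, in this order, by new values.
- If the chosen diagonal of $p_j$ has type 24, then replace $2,1,4,3$ by the values of $p_j$.
- If it has type 13, then replace coordinate 2 by another new value, and afterwards $1,2,3,4$ by the values of $p_j$.

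Every step is a link. The anchors of all these links, including the hub, are added to the scheme. The points of the paths, including $p_1,\dots,p_k$, are the *nodes* of the tree.

**Lemma 1**
After a tree is added, the slice of each of its links contains just the link and its anchors. The other diagonal of each of its anchors is free. No further slice gains a point.

Proof: The other diagonal of $p^\circ$ consists of the value chosen for its link and the value distinguishing $p$ within the link. Hence it is free.

The changed coordinates are alternately odd and even. Therefore each added node lies in two links of the tree, one for each of its diagonals. It remains to check that different links have different diagonals, and that only the last link of each path has an old one.

Along one path a replaced value never returns, so its links have different diagonals. The last of these is the chosen diagonal of $p_j$. Each earlier one contains a new value private to this path, the first coordinate of $o_j$ being counted as such. The diagonal of the hub consists of new values private to no path. ■

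Fix a prime $L\ge7$ and $\theta\in[0,1]$. Identify $\mathbb Z_L$ with $\{0,\dots,L-1\}$ and put
$$\tau_t=2^{-(3/2)^t}\quad(0\le t\le L-1),\qquad \tau=\tau_{L-1}.$$
The word *bounded* will mean bounded by an absolute constant, independent of $L$ and $\theta$.

**Def. 4** (the scheme $\Gamma$ and the weight $W$)

a) *Periodic part.* For each $t\in\mathbb Z_L$ take a square $S_t$ and a point $e_t$, all with new values. Call two opposite corners of $S_t$ its *inputs*, and the other two its *output* and its *spare corner*. Join the output of $S_{t-1}$, both inputs of $S_t$ and the point $e_t$ by a tree $T_t$. Do this in the same way for all $t$. The anchors of these trees are called *periodic*.

b) *End part.* Take a point $z$ with new values. Using further new values, complete it to a square in its slice of type 24 and to a square in its slice of type 13. Let $z_1$ and $z_2$, respectively, be the corners opposite to $z$. Join the remaining four corners and $e_{L-1}$, which still has a free diagonal, by a tree $T_*$.

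c) The resulting scheme is $\Gamma$. The function $W$ vanishes outside $\Gamma$ and is given on $\Gamma$ by the following table, with indices taken modulo $L$.

| points | weight |
|---|---|
| nodes of $T_t$ | $\tau_t$ |
| anchors of $T_t$ | $1/L$ |
| spare corner of $S_t$ | $\tau_t^2/\tau_{t+1}$ |
| nodes of $T_*$ | $\tau$ |
| anchors of $T_*$ | $1$ |
| $z_1,\ z_2,\ z$ | $1,\ 2,\ 2^{-\theta}\tau^2$ |

The spare corner of $S_t$ has weight at most $\sqrt{\tau_t}$, also for $t=L-1$. Since every tree has bounded size, the total weight is bounded.

By Lemma 1, every slice meeting $\Gamma$ meets it in a single point, a square, or a link with its anchors. Hence $W$ has rank at most one on all slices except the two through $z$. On these its nonzero part is
$$\begin{pmatrix}w&\tau\\ \tau&2^{-\theta}\tau^2\end{pmatrix},\qquad w=1\text{ for type 24},\quad w=2\text{ for type 13}.\tag{2.1}$$

**Lemma 2**
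No function $R:\Gamma\to[0,\infty)$ has all the following properties:

[a] $R\cdot W$, extended by zero, is exact;

[b] $R$ is positive at $e_0$ and at all periodic anchors;

[c] $e^{-1/200}\le R\le e^{1/200}$ at $z_1$, $z_2$ and at the anchors of $T_*$.

Proof: Suppose that $R$ has them. For points $p,p'$ of one link, [a] gives
$$R(p)\,R(p'^{\circ})=R(p')\,R(p^\circ).\tag{2.2}$$
So if $R$ is positive at one node of a tree, it is positive at all its nodes. If $R$ is positive at both inputs of $S_t$, then by [a] it is positive at the output. Starting from $e_0$, we obtain positivity on $T_0,T_1,\dots,T_{L-1}$ and finally on $T_*$.

Let $p_1,p_2$ be the remaining corners of the square containing $z,z_1$, and $p_3,p_4$ those of the square containing $z,z_2$. By [a],
$$2^{-\theta}R(z)R(z_1)=R(p_1)R(p_2),\qquad 2\cdot2^{-\theta}R(z)R(z_2)=R(p_3)R(p_4).$$
Any two nodes of $T_*$ are connected through at most 19 links. By (2.2) and [c], each link changes $\ln R$ by at most $1/100$. Dividing the two equations gives $\ln2\le(1+2\cdot19)/100$, which is false. ■

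## 3. CODING OF THE SCHEME

A periodic anchor has weight only $1/L$, so condition [b] can be violated at little cost. In this section the values are replaced by random labels. The anchors are then tied together so that removing any one of them costs a constant amount of probability.

Every value of $\Gamma$ is written as a pair (*colour*, *stage*). The values introduced with $S_t$, $e_t$ or $T_t$ have stage $t$, and corresponding values for different $t$ have the same colour. Each value introduced in the end part has stage $L-1$ and a colour of its own. The number of colours is bounded. The points of $S_t$ and $T_t$ contain only the stages $t-1$ and $t$.

Moreover, *the colours of two values in a common point determine the difference of their stages.* Indeed, different stages meet only on the path from the hub of $T_t$ to the output of $S_{t-1}$ and in its anchors. The private values of this path and its anchors never meet values of $S_t$.

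The periodic anchors fall into boundedly many *orbits* $\{p_t;\ t\in\mathbb Z_L\}$ under the shift of stages.

**Def. 5** (labels)
Take independent uniform *keys* $h(s,i),h'(s,i)\in\mathbb Z_L$ for $s\in\mathbb Z_L$ and $i\in\{1,2\}$. The *label* of a value of stage $t$ in coordinate $j$ consists of its colour and, for each $i\in\{1,2\}$, the following data.

| coordinate | data |
|---|---|
| $j=i$ | the number $t+h(t,i)+h'(t,i)$ |
| $j=i+1$ | the list $h(t-1,i),\,h(t,i),\,h(t+1,i)$ |
| $j=i-1$ | the list $h'(t-1,i),\,h'(t,i),\,h'(t+1,i)$ |
| $j=i+2$ | both lists |

For $p\in\Gamma$ let $\varphi(p)$ be the quadruple of labels of its values, and let $\mu_p$ be the distribution of $\varphi(p)$.

Thus the stage is hidden by a one-time pad [13] whose key is split in two. A label contains at most nine elements of $\mathbb Z_L$.

**Lemma 3**

(a) Every $\mu_p$ is exact.

(b) A diagonal of a point of $\Gamma$ can be recovered from its two labels, without other knowledge of the keys.

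(c) For an orbit $\{p_t\}$, the marginal of $\mu_{p_t}$ on two adjacent coordinates does not depend on $t$.

Proof: (a) The data belonging to different pairs $(s,i)$ are independent, so each pair can be treated separately. Write $h,h'$ for its keys.

If the $i$-th value of $p$ has stage $s$, the coordinates $i,i+1,i+2,i+3$ hold $s+h+h'$, $h$, $(h,h')$ and $h'$. Each diagonal then determines everything, and both CI-statements hold.

Otherwise $h$ is held by a subset of $\{i+1,i+2\}$ and $h'$ by a subset of $\{i+2,i+3\}$. Neither of these independent keys is held by two opposite coordinates, and both statements hold again.

(b) Consider the coordinates $i$ and $i+2$, where $i\in\{1,2\}$, and let $t$ be the stage in coordinate $i$. The colours give the difference of the two stages. They therefore locate $h(t,i)$ and $h'(t,i)$ in the lists held by coordinate $i+2$. Subtraction gives $t$, and hence both values.

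(c) Renumber the keys relative to $t$. Then $t$ enters only through the sums in the first row of the table. A neighbour of coordinate $i$ holds only one of the two keys in such a sum. The other key occurs nowhere else in the two labels, so the sum is uniform and independent of the remaining data. ■

By (b), the measures $\mu_p$ have disjoint supports. Fix a diagonal of $\Gamma$, say of type 24, and a possible pair $y$ of its labels. For a point $p$ with this diagonal and with values $v,v'$ in coordinates $1,3$, part (a) gives
$$\mu_p(x)=\nu(y)\,\alpha_v(x_1)\,\beta_{v'}(x_3)\qquad\text{whenever }x_{24}=y.\tag{3.1}$$
Here $\nu(y)$ is the probability of $y$, and $\alpha_v,\beta_{v'}$ are the conditional distributions of the labels of $v,v'$ given $y$.

**Def. 6** (supporting measures of an orbit)
Let $\{p_t\}$ be an orbit of periodic anchors. Suppose that their free diagonals have type 24; otherwise shift all coordinate indices below by one. Take $J$ uniform on $\mathbb Z_L$ and independent of the keys, and put $(Y_1,Y_2,Y_3,Y_4)=\varphi(p_J)$.

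Apart from the fixed colours, this vector is an affine function of $J$ and of the keys numbered relative to $J$. It is therefore uniform on an affine space over $\mathbb Z_L$. In particular, given $(Y_1,Y_4)$, the variable $Y_2$ is uniform on a coset of a fixed subspace. Denote this coset by $Y_3^*$. Define $Y_1^*$ in the same way, conditioning on $(Y_3,Y_4)$.

Regard the values of $Y_1^*$ and $Y_3^*$ as new values of coordinates 1 and 3, reserved for this orbit. The *supporting measures* are the distributions of
$$(Y_1,Y_2,Y_3^*,Y_4),\qquad(Y_1^*,Y_2,Y_3,Y_4),\qquad(Y_1^*,Y_2,Y_3^*,Y_4).$$

The starred variables are common parts in the sense of Gács and Körner [3]. Directly from the definition,
$$Y_3^*\text{ is a function of }Y_2\text{ and also of }(Y_1,Y_4),\qquad Y_2\perp(Y_1,Y_4)\,|\,Y_3^*.\tag{3.2}$$
The same holds with the indices 1 and 3 interchanged.

**Def. 7** (the measure $P_{L,\theta}$)
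Add $\sum_{p\in\Gamma}W(p)\,\mu_p$ and the three supporting measures of every orbit. Divide the sum by its total mass $Z$. The result is denoted by $P_{L,\theta}$.

The number $Z$ is bounded. Each starred variable is a function of one label, so $P_{L,\theta}$ has at most $K\cdot L^9$ values, with $K$ an absolute constant.

**Lemma 4**
On every slice the support of $P_{L,\theta}$ is a product set. At every point of the support, the pair $(f_1,f_2)$ differs by at most $3\tau$ in each component from
$$(0,0)\qquad\text{or from}\qquad(-\theta\ln2,\ (1-\theta)\ln2).$$

Proof: There are three kinds of nonzero slices. We use the coordinates of Def. 6.

I. *The diagonal contains a starred value.* Only one supporting measure contributes. From (3.2) and weak union we get $Y_2\perp Y_4|(Y_1,Y_3^*)$, and symmetrically $Y_2\perp Y_4|(Y_1^*,Y_3)$. Since $Y_2\perp Y_4|Y_3^*$ and $Y_1^*$ is a function of $Y_2$, also $Y_2\perp Y_4|(Y_1^*,Y_3^*)$. So the slice has rank one.

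II. *The diagonal labels the free diagonal of a periodic anchor.* By Lemma 3(b), only this anchor and the supporting measures of its orbit contribute. The diagonal determines $J$ and both starred values. Let $\alpha^*,\beta^*$ be the point masses at these values. As the anchor has weight $1/L$, formula (3.1) shows that the slice is proportional to $(\alpha_v+\alpha^*)\otimes(\beta_{v'}+\beta^*)$. It has rank one.

III. *The diagonal labels another diagonal of $\Gamma$.* By Lemma 3(b) and (3.1), the slice is proportional to $\sum_{v,v'}W(v,v')\,\alpha_v\otimes\beta_{v'}$, where $W(v,v')$ is the corresponding slice of $W$. It has rank one unless that slice is (2.1).

In the case (2.1) the two rows have different colours, and so have the two columns. The support is therefore a product set, and the fraction defining $f_1$ or $f_2$ equals the corresponding fraction for (2.1). The total of (2.1) lies in $[w,we^{3\tau}]$. Its first row and column sums lie in $[w,we^\tau]$, and its second ones in $[\tau,\tau e^\tau]$. Hence the logarithm of the fraction is within $3\tau$ of $\ln(2^{-\theta}w)$ at $z$, and within $3\tau$ of zero at the other three corners. ■

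We use the local lemma of Erdős and Lovász [2] in the following form [1]. Suppose that finitely many events each have probability at most $\pi$, and that each is mutually independent of all but at most $d$ of the others. If $e\pi(d+1)\le1$, then with positive probability none of them occurs.

**Lemma 5**
There is an absolute constant $c>0$ such that $\|P_{L,\theta}-Q\|\ge c$ for every exact function $Q$.

Proof: Write $P=P_{L,\theta}$ and $\Delta=\|P-Q\|$. Consider the random function
$$R(p)=Q(\varphi(p))\,/\,P(\varphi(p)),\qquad p\in\Gamma.$$
We show that for small $\Delta$ some choice of the keys contradicts Lemma 2.

I. *Property [a] holds for all keys.* We have $R(p)W(p)=Z\cdot Q(\varphi(p))/\mu_p(\varphi(p))$. On the part of $\Gamma$ in any slice, the numerator has rank at most one because $Q$ is exact. The denominator is positive and has rank one by (3.1).

II. *Points of large weight.* If $R(p)\notin[e^{-1/200},e^{1/200}]$, then $|P-Q|\ge P/201$ at $\varphi(p)$. Since $P\ge W(p)\mu_p/Z$, this event has probability at most $201\,Z\Delta/W(p)$. We apply this to $e_0$, $z_1$, $z_2$ and the anchors of $T_*$, whose weights are at least $1/2$.

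III. *Periodic anchors.* Consider an anchor $p_t$ and use Def. 6, conditioned on $J=t$. Suppose that the corresponding marginals of $Q$ are positive at all four triples
$$(Y_1,Y_2,Y_3^*),\quad(Y_1,Y_3^*,Y_4),\quad(Y_1^*,Y_2,Y_3),\quad(Y_1^*,Y_3,Y_4).$$
In a nonnegative matrix of rank one, a nonzero row and a nonzero column meet in a positive entry. Thus $Q$ is positive at $(Y_1,Y_2,Y_3^*,Y_4)$ and at $(Y_1^*,Y_2,Y_3,Y_4)$. The same rule in the slice of $(Y_2,Y_4)$ gives $R(p_t)>0$.

By (3.2), each of the four triples is a function of two adjacent labels. By Lemma 3(c), its distribution given $J=t$ is thus the same as under a supporting measure. That measure is at most $Z\cdot P$, and $P\{x;\,Q(x)=0\}\le\Delta$. So the marginal of $Q$ vanishes at the triple with probability at most $Z\Delta$. Consequently, for each individual $t$,
$$\Pr[R(p_t)=0]\le4Z\Delta.$$

IV. *Choice of the keys.* Let $B_t$ be the event that $R$ vanishes at some anchor of $T_t$. Include in $B_0$ the event of step II for $e_0$, and in $B_{L-1}$ the other events of step II. Then $\Pr[B_t]\le K'\Delta$ for an absolute constant $K'$.

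The event $B_t$ depends only on the keys of stages $t-2,\dots,t+1$. Hence the local lemma applies with $d=6$ and $\pi=1/20$ whenever $\Delta\le1/(20K')$. It gives keys for which $R$ satisfies [a], [b] and [c], contrary to Lemma 2. Take $c=1/(20K')$. ■

## 4. SUFFICIENT ACCURACY

This section proves the bounds in the opposite direction. Here $G$ is an arbitrary undirected graph and $P$ is a measure on a space with at most $n$ configurations.

A saturated triplet $\langle A,B,C\rangle$ holds iff, for each value of $x_C$, the matrix indexed by $x_A$ and $x_B$ has vanishing $2\times2$ minors. So the Markov measures are defined by *minor equations* $Q(x)Q(x')=Q(y)Q(y')$, each involving four distinct configurations.

**Lemma 6**
Let $P$ be positive on a nonempty set $D$. Suppose that for every minor equation $x,x'\in D$ iff $y,y'\in D$, and that in this case
$$\Big|\ln\frac{P(x)P(x')}{P(y)P(y')}\Big|\le\gamma.$$
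Then $d_G(P)\le2(1-P(D))+4n2^n\gamma$.

Proof: Put $b=n2^n\gamma$. We may assume $b\le1$. Let $A$ be the integer matrix of the logarithms of the minor equations inside $D$. Its rows have Euclidean norm 2.

The system $Aw=A\ln P$ is solvable, and the entries of its right-hand side have absolute value at most $\gamma$. Apply Cramer's rule and Hadamard's inequality to a largest nonsingular submatrix of $A$. This gives a solution with $|w(x)|\le b$ for all $x\in D$.

The function $Q_0$ equal to $Pe^{-w}$ on $D$ and to zero elsewhere satisfies all minor equations. Moreover $\|P-Q_0\|\le1-P(D)+2b$. Normalizing $Q_0$ at most doubles this distance. ■

**Consequence 1**

a) If $P$ satisfies the product formula given by $i(\sigma)$ with accuracy $\varepsilon$ for every $\sigma\in I_G$, then $d_G(P)\le16n2^n\varepsilon$.

b) Let $u$ describe $G$, and choose $k$ such that $k\cdot u-i(\sigma)$ is structural for all $\sigma\in I_G$. If $0<\eta\le1/(2n)$ and $\sqrt{2k\langle m,u\rangle}\le\eta^{4^{n+1}}$, then $d_G(P)\le5n2^n\eta$.

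Proof: a) The formulas for saturated triplets show that Lemma 6 applies to the support of $P$ with $\gamma=4\varepsilon$.

b) For saturated $\sigma\in I_G$ we have $\langle m,i(\sigma)\rangle\le k\langle m,u\rangle$. By Pinsker's inequality, $P$ is within $\sqrt{2k\langle m,u\rangle}$ of a measure obeying $\sigma$. So for $P$ the two sides of every minor equation differ by at most $\eta^{4^{n+1}}$.

One of the $n+1$ disjoint intervals $[\eta^{4^{j+1}},\eta^{4^j})$, $0\le j\le n$, contains no value of $P$. Write it as $[s^4,s)$ and put $D=\{x;\,P(x)\ge s\}$. Then $1-P(D)\le n\eta<1$.

If $x,x'\in D$, then $P(y)P(y')\ge s^2-s^4\ge s^4$, and hence $y,y'\in D$. Both products are then at least $s^2$ and differ by at most $s^4$. Lemma 6 applies with $\gamma=s^2\le\eta$. ■

## 5. MAIN RESULT

It remains to transfer the construction from the four-cycle to other graphs and to choose $\theta$. This choice makes the two large errors in Lemma 4 cancel in the product formula.

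**THEOREM**
There is an absolute constant $c>0$ with the following property. Let $G$ be a non-triangulated undirected graph over $N$, let $u$ be a structural imset describing $G$, and let $0<\rho\le1$. Then for all sufficiently large $q$, with $n=q^{card\,N}$:

(a) Some measure $P$ with at most $q$ values satisfies the product formula given by $u$ with accuracy $2^{-2^{q^{1/10}}}$ and has $d_G(P)\ge c$. In particular, this measure has $\langle m,u\rangle\le2^{-2^{q^{1/10}}}$.

(b) Every measure $P$ with at most $q$ values and $\langle m,u\rangle\le2^{-2^{3n}}$ has $d_G(P)\le\rho$. In particular, this holds if $P$ satisfies the product formula with that accuracy.

(c) Every measure $P$ with at most $q$ values which satisfies the product formula of each triplet of $I_G$ with accuracy $2^{-2n}$ has $d_G(P)\le\rho$.

Proof: Part (c) follows from Consequence 1a. Part (b) follows from Consequence 1b with $\eta=\rho/(5n2^n)$. We prove (a).

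I. *Lifting.* Split a chordless cycle of length at least four into four consecutive nonempty arcs $N_1,\dots,N_4$. Lift a point $x$ of the four-cycle to a configuration over $N$ by giving the value $x_j$ to all variables of $N_j$. The remaining variables have one value each. Let $P$ be the image of $P_{L,\theta}$.

The triplets $\langle N_1,N_3,N\setminus N_1N_3\rangle$ and $\langle N_2,N_4,N\setminus N_2N_4\rangle$ belong to $I_G$. Hence the restriction of any Markov measure to the lifted points is an exact function. Lemma 5 gives $d_G(P)\ge c$.

II. *Configurations in the support.* Write $u=\sum_vk_v\cdot v$ with elementary imsets $v$ and rational $k_v>0$. Each such $v$ comes from a triplet $\langle a,b,C\rangle\in I_u=I_G$. At a lifted point, $P^S$ equals the marginal of $P_{L,\theta}$ for the arcs meeting $S$.

If $a$ or $b$ lies outside the cycle, or in an arc meeting $C$, then $\sum_Sv(S)\ln P^S=0$ on the support. Otherwise, since $C$ separates $a$ from $b$, they lie in opposite arcs and $C$ meets both other arcs. The sum then equals $f_1$ or $f_2$. Consequently, on the support,
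$$\sum_Su(S)\ln P^S=\lambda_1f_1+\lambda_2f_2,$$
where $\lambda_1,\lambda_2\ge0$ do not depend on $L$ or $\theta$. Choose $\theta\in[0,1]$ with $\lambda_1\theta=\lambda_2(1-\theta)$. By Lemma 4, (1.1) holds on the support with $\varepsilon=3(\lambda_1+\lambda_2)\tau$.

III. *Configurations outside the support.* Let $P(x)=0$. We show that both products in (1.1) vanish. Structural imsets are nonnegative at $N$, and $I_u$ contains a saturated triplet. Hence $u(N)>0$, and the product with $u_+$ vanishes.

By Lemma 4, the uniform measure on the support of $P_{L,\theta}$ is exact. Its lift has the same support as $P$, and by the computation in step II it obeys all the triplets $\langle a,b,C\rangle$ considered there. Put $g(S)=1$ if $P^S(x_S)=0$, and $g(S)=0$ otherwise. It follows that
$$g(abC)=\max\{g(aC),g(bC)\},\qquad g(C)\le\min\{g(aC),g(bC)\}.$$
Thus $\sum_Sg(S)v(S)\le0$ for each $v$, and so $\sum_Sg(S)u(S)\le0$. Since $g(N)u(N)>0$, some $S$ has $g(S)=1$ and $u(S)<0$. The product with $u_-$ vanishes too.

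IV. *Choice of $L$.* By Bertrand's postulate, for large $q$ there is a prime $L\ge7$ with $\frac12(q/K)^{1/9}\le L\le(q/K)^{1/9}$. Then $P$ has at most $q$ values, and for large $q$
$$3(\lambda_1+\lambda_2)\cdot2^{-(3/2)^{L-1}}\le2^{-2^{q^{1/10}}}.\qquad■$$

**Remarks**

a) Step I uses only the restriction of a Markov measure to the lifted points. The bound on the distance therefore persists if the Markov measure may use additional values.

b) The measure in (a) has zeros. Both $\langle m,u\rangle$ and $d_G$ are continuous, so there are also strictly positive measures with $\langle m,u\rangle\le2\cdot2^{-2^{q^{1/10}}}$ and distance at least $c/2$. We do not claim (1.1) for them.

## CONCLUSIONS

Consider a fixed non-triangulated graph and a fixed tolerance $\rho<c$. The number of correct digits needed to guarantee $d_G(P)\le\rho$ is

- at most polynomial in $q$ for the list of separate CI-statements, each checked with relative error,
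- $2^{q^{\Theta(1)}}$ for the single product formula,
- $2^{q^{\Theta(1)}}$ for the equation $\langle m,u\rangle=0$.

So the three descriptions, which are equivalent when they hold exactly, differ exponentially in the precision they require. The reason is visible at the point $z$: for the imset of Example 1, each of the two CI-statements fails there by a constant factor, and the two factors cancel in the product formula.

The theorem also restricts error bounds of the usual type. If $d_G(P)\le C(q)\cdot\langle m,u\rangle^{\alpha(q)}$ holds for all measures with at most $q$ values, then $\alpha(q)\le2^{-q^{1/10}}\log_2(C(q)/c)$ for large $q$. With a fixed positive exponent, such as the exponent $1/2$ valid for decomposable models, the factor $C(q)$ must be at least doubly exponential in a power of $q$.

The constant $c$ given by the proof is small, and we do not know whether it can be brought close to the largest possible distance. The correct power of $q$ also remains open; for the four-cycle it lies between $1/10$ and $4$.
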